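\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\vs}{\varsigma}

\title{Sharp dimension-free convergence rates for neural network stochastic differential equation models with $\alpha$-stable L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the L\'evy induced stochastic differential equation network of Yang, Gao, Lu, Duan and Liu. It is an Euler--Maruyama scheme with a two-layer network as drift and additive symmetric $\alpha$-stable noise, and those authors proved that it converges in probability. We determine its rate. First, for every Lipschitz drift, every $\alpha\in(0,2)$ and every spectral measure, degenerate or not, the discretization error is of order $\Delta t$. The bound is linear in the size of the noise and has no other dependence on the dimension. Earlier bounds were of order $(\Delta t)^{1/\alpha}$ for $\alpha>1$, or of order $(\Delta t)^{1-\varepsilon}$ with a dimension-dependent constant for bounded drift and non-degenerate noise. Second, for Barron drifts and $1<\alpha<2$, networks of width $m$ reach the total error $\Delta t+m^{-1/2}$ for isotropic noise and $\Delta t+m^{-(1-1/\alpha)}$ for general noise, uniformly in the dimension. Finally, we prove matching lower bounds, and we show that the first result can fail for L\'evy noise that only has the tail bounds of a stable motion.
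\end{abstract}

\section{Introduction}

Financial and other time series often move by large jumps, and forecasting models driven by Gaussian noise describe such data poorly. One response comes from the link between deep networks and dynamical systems. Neural ODEs \cite{Chen} read a residual network as the Euler scheme of a differential equation, and SDE-Net \cite{Kong} adds a Brownian term. Yang, Gao, Lu, Duan and Liu \cite{Yang} replace that term by a symmetric $\alpha$-stable L\'evy motion with $1<\alpha<2$, and call the resulting model LDE-Net. Its accuracy depends on the number $N=T/\Delta t$ of residual steps and on the width $m$ of the drift network. Their main theorem \cite[Theorem 3.3]{Yang} assumes that the drift networks are uniformly Lipschitz and converge locally in $L^2$, and that the diffusion constants converge. It concludes that the model converges in probability, in the Skorokhod distance, to the solution of the underlying stochastic differential equation (SDE). The theorem gives no rate. Its proof bounds the discretization error by a multiple of $(\Delta t)^{1/\alpha}$ \cite[Lemma 3.2]{Yang}.

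On the numerical side, $(\Delta t)^{1/\alpha}$ is the size of one noise increment, and it is what Gronwall's inequality gives in any dimension. The orders obtained for H\"older drifts by Mikulevi\v{c}ius and Xu \cite{MX}, K\"uhn and Schilling \cite{KS} and Liu \cite{Liu} do not exceed $1/\alpha$ when $\alpha>1$. The same order appears in the recent analysis of stable generative models by Hammani and Boyer \cite{HB}. The strongest result known to us, and the closest to ours, is due to Butkovsky, Dareiotis and Gerencs\'er \cite[Theorem 2.2]{BDG}. It treats H\"older drifts and a wide class of L\'evy noises. For bounded Lipschitz drift and $\alpha>1/2$ it gives the order $1-\varepsilon$ in every $L^p$. It rests on gradient estimates for the semigroup of the noise, so the noise must be non-degenerate, and its constant depends on the dimension and on $\varepsilon$. Ling \cite{Ling} obtains orders below one for kinetic equations. For the Brownian Langevin diffusion with a Lipschitz gradient, Pedrotti and Whalley \cite{PW} prove a first order bound with explicit dependence on the dimension, by working with the stationary law. A learned drift need not be a gradient, and the equation need not have a stationary law. Taylor expansion is not available either, because a ReLU network is not continuously differentiable.

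On the approximation side, Barron \cite{Barron} and E, Ma and Wu \cite{EMW} use Maurey's sampling argument to obtain the $L^2$ rate $m^{-1/2}$ for two-layer networks on bounded domains. Donahue et al.\ \cite{DGDS} show that convex approximation in $L^p$, $1<p<2$, has the slower rate $m^{-(1-1/p)}$. Gonon and Schwab \cite{GS} prove dimension-explicit bounds for deep networks and jump diffusions with finite second moments, and Kwossek, Pr\"omel and Teichmann \cite{KPT} give quantitative approximation theorems for Brownian neural SDEs. In LDE-Net the input of the drift network is unbounded and has infinite variance, and we will see that the best rate in $m$ then depends on the geometry of the jumps.

Section 2 describes the noise and the model. Section 3 contains the upper bounds. Section 4 tests their sharpness on four examples, and Section 5 discusses what remains open.

We make three contributions. First, Theorem \ref{main} replaces convergence in probability by an error bound in the uniform norm, with a discretization term of order $\Delta t$. For an equation with $K$-Lipschitz drift $f$ and any symmetric $\alpha$-stable noise $Z$, the solution $Y$ and its Euler--Maruyama scheme $X$ satisfy
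\begin{equation}\label{intro}
\P\Big(\sup_{t\le T}|X(t)-Y(t)|>r\big(|f(x_0)|+\vs(Z)\big)\Delta t\Big)\le C(\alpha,K,T)\,r^{-\alpha},\qquad r>0,
\end{equation}
where $\vs(Z)$ is the typical size of $|Z_1|$. For bounded drift we get the order $\Delta t$ in every $L^p$. For Lipschitz drift and symmetric stable noise, this removes from \cite{BDG} the loss $\varepsilon$, the non-degeneracy assumption and the dependence of the constant on the dimension, and \eqref{intro} also allows unbounded drift. Second, Theorem \ref{barron} gives joint rates in $\Delta t$ and $m$ for Barron drifts. Only the size of single coordinates of the noise enters, so these bounds do not grow with the dimension at all. Third, we prove that the order $\Delta t$, the factor $\vs(Z)$, the tail exponent $\alpha$ and both rates in $m$ are optimal.

\section{Methods}

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell^1$ and maximum norms, and $\|\cdot\|_F$ for the Frobenius norm. For a random vector $\xi$ let
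\[
\|\xi\|_p=(\E|\xi|^p)^{1/p},\qquad \|\xi\|_{\alpha,\infty}=\sup_{r>0}r\,\P(|\xi|>r)^{1/\alpha}.
\]
Both satisfy the triangle inequality up to a constant, and $\|\xi\|_p\le C_{\alpha,p}\|\xi\|_{\alpha,\infty}$ for $0<p<\alpha$.

\subsection{$\alpha$-stable L\'evy Motion and Its Size}

Let $0<\alpha<2$. A symmetric $\alpha$-stable L\'evy motion $Z$ in $\R^d$ is a L\'evy process with
$\E e^{i\xi\cdot Z_t}=\exp(-t\int(1-\cos\xi\cdot z)\,\nu(dz))$, where $\nu$ is the image of $dv\,\mu(d\theta)$ under
\[
(0,\infty)\times\mathbb S^{d-1}\ni(v,\theta)\mapsto \vs\,v^{-1/\alpha}\theta ;
\]
see \cite[Section 14]{Sato}. The spectral measure $\mu$ is an arbitrary symmetric probability measure on the unit sphere. We call the number $\vs=\vs(Z)\ge0$ the \emph{size} of $Z$. It is determined by $\nu(|z|>r)=(\vs/r)^\alpha$. The processes $(Z_{tu})_{u\ge0}$ and $(t^{1/\alpha}Z_u)_{u\ge0}$ have the same law.

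\paragraph{Linear Images}
For a matrix $A$ with $d$ columns, $AZ$ is again a symmetric $\alpha$-stable motion, and
\begin{equation}\label{image}
\vs(AZ)^\alpha=\vs(Z)^\alpha\int|A\theta|^\alpha\mu(d\theta).
\end{equation}
Thus $A\mapsto\vs(AZ)$ is a seminorm when $\alpha\ge1$. If $A(t)$ is deterministic, bounded and measurable, the L\'evy measure of $\int_0^TA(t)\,dZ_t$ is the image of $dt\,\nu(dz)$ under $(t,z)\mapsto A(t)z$. Hence this integral has the law of $\widehat Z_1$ for a symmetric $\alpha$-stable motion $\widehat Z$ with
\begin{equation}\label{integral}
\vs(\widehat Z)^\alpha=\int_0^T\vs(A(t)Z)^\alpha\,dt .
\end{equation}
We put $\vs_*(Z)=\max_i\vs(e_i\cdot Z)$.

\paragraph{Standard Motions}
The \emph{standard isotropic} motion has $\mu$ uniform on the sphere. The \emph{standard cylindrical} motion has independent coordinates. In both cases each coordinate has size one, and
\begin{equation}\label{standard}
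c_\alpha\|A\|_F\le\vs(AL)\le C_\alpha\|A\|_F\quad(L\text{ isotropic}),\qquad
\vs(AL)^\alpha=\sum_{i=1}^d|Ae_i|^\alpha\quad(L\text{ cylindrical}).
\end{equation}
The second formula is \eqref{image}. For the first, \eqref{image} gives $\vs(AL)^\alpha=\E|AG|^\alpha/\E|G_1|^\alpha$ with $G$ standard Gaussian. Now use $\E|AG|^2=\|A\|_F^2$, $\E|AG|^4\le3\|A\|_F^4$ and H\"older's inequality.

\paragraph{Small and Large Jumps}
For $\lambda>0$ write $Z=Z^{[\lambda]}+J^{[\lambda]}$, where $J^{[\lambda]}$ is the sum of the jumps with norm above $\vs\lambda^{-1/\alpha}$, that is, with $v<\lambda$. Then $J^{[\lambda]}$ is a compound Poisson process of rate $\lambda$, and $Z^{[\lambda]}$ is an independent L\'evy martingale with
\begin{equation}\label{variance}
\E|Z^{[\lambda]}_t|^2=\frac{\alpha}{2-\alpha}\,t\,\vs^2\lambda^{1-2/\alpha}.
\end{equation}
If $\vs=0$, both parts vanish.

\subsection{LDE-Net}

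Fix $T>0$, $x_0\in\R^d$ and a symmetric $\alpha$-stable motion $L$ in $\R^d$. Put $h=\Delta t=T/N$ and $t_k=kh$, and let $\underline t=t_k$ for $t\in[t_k,t_{k+1})$. As in the convergence theorem of \cite{Yang}, the diffusion coefficients are evaluated at $x_0$ only. They are therefore constant $d\times d$ matrices $g=g(x_0)$ and $g_m=g_m(x_0)$, which we do not require to be diagonal. The underlying equation is
\begin{equation}\label{SDE}
Y(t)=x_0+\int_0^tf(Y(s))\,ds+gL_t .
\end{equation}
The drift network of width $m$ is
\begin{equation}\label{net}
f_m(x)=\frac1m\sum_{j=1}^ma_j\,\sigma(w_j\cdot x+\beta_j),\qquad a_j,w_j\in\R^d,\quad\beta_j\in\R,\quad\sigma(u)=\max(u,0).
\end{equation}
LDE-Net is the recursion $X^{(m)}_{k+1}=X^{(m)}_k+f_m(X^{(m)}_k)h+g_m(L_{t_{k+1}}-L_{t_k})$ with $X^{(m)}_0=x_0$. Its states are the grid values of
\begin{equation}\label{LDE}
X^{(m)}(t)=x_0+\int_0^tf_m(X^{(m)}(\underline s))\,ds+g_mL_t .
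\end{equation}
We measure the error of the drift network along the true path, by
\[
R_m=\int_0^T|f_m(Y(t))-f(Y(t))|\,dt .
\]

The \emph{Barron ball} $\B_d(K)$ consists of the maps
\begin{equation}\label{ball}
f(x)=\int a\,\sigma(w\cdot x+\beta)\,\rho(da,dw,d\beta),\qquad x\in\R^d,
\end{equation}
where $\rho$ is a probability measure on $\{|a|\le K,\ |w|_1+|\beta|\le1\}$. By the homogeneity of $\sigma$, any representation with $\int|a|(|w|_1+|\beta|)\,d\rho\le K$ can be put in this form. So $\B_d(K)$ is the vector-valued version of a ball in the Barron space of \cite{EMW}.

\paragraph{Remark 1:} Neither $\mu$ nor $g$ has to be non-degenerate. Second order equations with noise in the velocity only are included. So are drifts that are Lipschitz in $(t,x)$, since time can be appended as a coordinate without noise.

\paragraph{Remark 2:} Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\alpha$, $K$, $T$ and the moment exponent $p$, if there is one. They do not depend on $d$, $\mu$, $m$, $N$ or $\lambda$.

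\section{Theoretical Analysis}

The Euler error is controlled by the error of a Riemann sum for the drift along the solution, and we bound this error in three steps. After two preparatory lemmas, Lemma \ref{time} shows that the expected drift is much smoother in time than the drift itself. For this we do not compare one solution at two times $s$ and $t$. We rescale both $[0,s]$ and $[0,t]$ to $[0,1]$ and couple the two noises by self-similarity. No transition density is used, which is why neither the dimension nor degeneracy plays a role. Next, Proposition \ref{core} turns the bound on expectations into a bound on paths. Proposition \ref{euler} then deals with the large jumps. Theorems \ref{main} and \ref{barron} follow by adding the error of the network.

Some of these ideas have a history. Deriving time regularity from a scaling symmetry goes back at least to B\'enilan and Crandall \cite{BC}. Ganychenko and Kulik \cite{GK} bound Riemann sum errors through the time derivative of a transition density. The dyadic decomposition in Proposition \ref{core} is the one behind the maximal inequality of Peligrad and Utev \cite{PU} and the stochastic sewing lemma of L\^e \cite{Le}, and stochastic sewing is also the main tool of \cite{BDG}.

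We use two classical inequalities.

\begin{theorem}\label{classical}
{\rm(i) (Burkholder--Davis--Gundy; see \cite{MR} for Hilbert spaces.)} For $1<p<\infty$, every c\`adl\`ag martingale $M$ in $\R^d$ with $M_0=0$ satisfies $\E\sup_{s\le t}|M_s|^p\le C_p\E[M]_t^{p/2}$, with $C_p$ independent of $d$.

{\rm(ii) (Rosenthal \cite{Ros}.)} For $q\ge1$ and independent $\xi_k\ge0$, we have $\E(\sum\xi_k)^q\le C_q\big((\sum\E\xi_k)^q+\sum\E\xi_k^q\big)$.
\end{theorem}

Our martingales are discrete or are compensated Poisson integrals, so $[M]$ is the sum of the squared norms of the jumps. For a c\`adl\`ag path $U$ put
\[
U^*=\sup_{t\le T}|U(t)|,\qquad \omega_k(U)=\sup_{t_k\le t\le t_{k+1}}|U(t)-U(t_k)|,\qquad S(U)=\Big(\sum_{k=0}^{N-1}\omega_k(U)^2\Big)^{1/2}.
\]

\begin{lemma}\label{noise}
Let $Z$ be a symmetric $\alpha$-stable motion of size $\vs$.
\begin{enumerate}
\item[(a)] For $t,r>0$,
\[
\tfrac12\big(1-e^{-t(\vs/r)^\alpha}\big)\le\P(|Z_t|>r)\le\P\Big(\sup_{s\le t}|Z_s|>r\Big)\le\frac{2}{2-\alpha}\,t\,(\vs/r)^\alpha .
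\]
\item[(b)] $\|Z^*\|_{\alpha,\infty}+\|S(Z)\|_{\alpha,\infty}\le C\vs$.
\item[(c)] $\|(Z^{[\lambda]})^*\|_2+\|S(Z^{[\lambda]})\|_2\le C\vs\lambda^{1/2-1/\alpha}$, and $\|S(Z^{[1]})\|_p\le C\vs$ for $2\le p<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\vs>0$.

(a) Take $\lambda=(\vs/r)^\alpha$. The process $J^{[\lambda]}$ jumps in $[0,t]$ with probability $1-e^{-t\lambda}\le t\lambda$. By Doob's inequality and \eqref{variance}, $\P(\sup_{s\le t}|Z^{[\lambda]}_s|>r)\le\frac{\alpha}{2-\alpha}t\lambda$. This gives the upper bound. Given that $J^{[\lambda]}$ jumps in $[0,t]$, write $Z_t=W+\xi$, where $\xi$ is its first jump. The vectors $W+\xi$ and $W-\xi$ have the same conditional law, and one of them has norm at least $|\xi|>r$. This gives the lower bound.

(b) The bound on $Z^*$ is contained in (a). Also by (a),
\[
\P(S(Z)>r)\le\sum_k\E\min\Big(1,\frac{\omega_k(Z)^2}{r^2}\Big)=\sum_k\frac1{r^2}\int_0^r2u\,\P(\omega_k(Z)>u)\,du\le CNh\,(\vs/r)^\alpha .
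\]

(c) The $L^2$ bounds follow from Doob's inequality and \eqref{variance}. Let $\omega_k=\omega_k(Z^{[1]})$. These variables are independent, so Theorem \ref{classical}(ii) gives $\E S(Z^{[1]})^p\le C\vs^p+C\sum_k\E\omega_k^p$. By Theorem \ref{classical}(i) and the superadditivity of $u\mapsto u^{p/2}$,
\[
\sum_k\E\omega_k^p\le C\,\E\Big(\sum_{t\le T}|\Delta Z^{[1]}_t|^2\Big)^{p/2}=C\vs^p\,\E\Big(\sum_iv_i^{-2/\alpha}\Big)^{p/2},
\]
where $(v_i)$ is a Poisson process of intensity $T$ on $(1,\infty)$. The last moment depends only on $\alpha,p,T$. It is finite because $v^{-2/\alpha}$ is bounded and integrable on $(1,\infty)$.
\end{proof}

By (a), $\vs(Z)$ is comparable to $\|Z_1\|_p$ for each $0<p<\alpha$, with constants independent of $d$ and $\mu$.

We now consider a general drift $b:\R^d\to\R^d$ and a seminorm $|\cdot|_\circ$ such that
\begin{equation}\label{lip}
|x|_\circ\le|x|,\qquad |b(x)-b(x')|\le K|x-x'|_\circ\qquad(x,x'\in\R^d).
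\end{equation}
Every $K$-Lipschitz drift satisfies this with $|\cdot|_\circ=|\cdot|$. A smaller seminorm is needed only for Theorem \ref{barron}. For a c\`adl\`ag path $z$ with $z(0)=0$, define $y$ and $y^h$ by
\begin{equation}\label{yy}
y(t)=x_0+\int_0^tb(y(s))\,ds+z(t),\qquad y^h(t)=x_0+\int_0^tb(y^h(\underline s))\,ds+z(t).
\end{equation}
The first equation has a unique solution by Picard iteration. The error of the Riemann sum is
\[
Q(t)=\int_0^t\big[b(y(s))-b(y(\underline s))\big]\,ds .
\]

\begin{lemma}\label{gronwall}
Under \eqref{lip},
\begin{align}
b(y)^*&\le e^{KT}\Big(|b(x_0)|+K\sup_{t\le T}|z(t)|_\circ\Big),\label{G1}\\
\omega_k(b(y))&\le Kh\,b(y)^*+K\sup_{t_k\le t\le t_{k+1}}|z(t)-z(t_k)|_\circ,\label{G2}\\
(y-y^h)^*&\le e^{KT}Q^*.\label{G3}
\end{align}
\end{lemma}

\begin{proof}
For $s\le t$, \eqref{lip} gives $|b(y(t))-b(y(s))|\le K\int_s^t|b(y(r))|\,dr+K|z(t)-z(s)|_\circ$. Taking $s=t_k$ gives \eqref{G2}. Taking $s=0$ and applying Gronwall's inequality gives \eqref{G1}. Finally,
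\[
y(t)-y^h(t)=Q(t)+\int_0^t\big[b(y(\underline s))-b(y^h(\underline s))\big]\,ds,
\]
and Gronwall's inequality for $\sup_{s\le t}|y(s)-y^h(s)|$ gives \eqref{G3}.
\end{proof}

When $z$ is a L\'evy process, $y$ is a time-homogeneous Markov process for the filtration $(\F_t)$ of $z$. We write $P_tb(x)$ for the expectation of $b(y(t))$ when $y(0)=x$. The next lemma is the key estimate.

\begin{lemma}\label{time}
Let $Z$ be a symmetric $\alpha$-stable motion of size $\vs$, and assume \eqref{lip}. Then
\begin{equation}\label{reg}
|P_tb(x)-P_sb(x)|\le V(x)\,(t^\gamma-s^\gamma),\qquad 0\le s\le t\le T,\quad x\in\R^d,
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(a)] The noise is $Z$ and $1<\alpha<2$. Here $\gamma=1/\alpha$ and $V(x)=C(|b(x)|+\E\sup_{u\le1}|Z_u|_\circ)$.
\item[(b)] The noise is $Z^{[\lambda]}$ with $0<\lambda\le1$. Here $\gamma=2/(2+\alpha)$ and $V(x)=C(|b(x)|+\vs\lambda^{1/2-1/\alpha})$.
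\item[(c)] The noise is $Z$ and $|b|\le M$. Here $\gamma=2/(2+\alpha)$ and $V(x)=C(M+\vs)$.
\end{enumerate}
In all three cases $1/2<\gamma<1$.
\end{lemma}

\begin{proof}
Let $z$ denote the noise. Suppose that $\zeta^s$ and $\zeta^t$ are processes on one probability space with the laws of $(z(su))_{u\le1}$ and $(z(tu))_{u\le1}$. For $r\in\{s,t\}$ solve
\[
\eta^r(u)=x+r\int_0^ub(\eta^r(u'))\,du'+\zeta^r_u,\qquad0\le u\le1 .
\]
By a change of variables, $\eta^r(1)$ has the law of $y(r)$ started from $x$. Hence $P_rb(x)=\E b(\eta^r(1))$, whatever the joint law of $\zeta^s$ and $\zeta^t$ is. We have
\[
\eta^t(u)-\eta^s(u)=t\int_0^u\big[b(\eta^t)-b(\eta^s)\big]\,du'+(t-s)\int_0^ub(\eta^s)\,du'+\zeta^t_u-\zeta^s_u .
\]
Gronwall's inequality for $|\eta^t-\eta^s|_\circ$ gives
\begin{equation}\label{couple}
|b(\eta^t(1))-b(\eta^s(1))|\le Ke^{KT}\Big((t-s)\sup_{u\le1}|b(\eta^s(u))|+\sup_{u\le1}|\zeta^t_u-\zeta^s_u|_\circ\Big).
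\end{equation}
As in \eqref{G1},
\begin{equation}\label{couple2}
\sup_{u\le1}|b(\eta^s(u))|\le e^{KT}\Big(|b(x)|+K\sup_{u\le1}|\zeta^s_u|_\circ\Big).
\end{equation}
Note also that $t-s\le\gamma^{-1}T^{1-\gamma}(t^\gamma-s^\gamma)$. It remains to choose the coupling.

(a) Take $\zeta^r_u=r^{1/\alpha}Z_u$. Then $\zeta^t-\zeta^s=(t^\gamma-s^\gamma)Z$. Insert \eqref{couple2} into \eqref{couple} and take expectations.

(b) Let $\widetilde{\mathcal N}$ be a compensated Poisson measure on $[0,1]\times(0,\infty)\times\mathbb S^{d-1}$ with intensity $du\,dv\,\mu(d\theta)$. Put $\phi_r(v)=(\lambda+v/r)^{-1/\alpha}$ for $r>0$, $\phi_0=0$, and
\[
\zeta^r_u=\vs\int_{[0,u]\times(0,\infty)\times\mathbb S^{d-1}}\phi_r(v)\,\theta\;d\widetilde{\mathcal N}.
\]
The map $v\mapsto\lambda+v/r$ sends Lebesgue measure on $(0,\infty)$ to $r$ times Lebesgue measure on $(\lambda,\infty)$. So $\zeta^r$ has the law of $(Z^{[\lambda]}_{ru})_{u\le1}$. Let $q=1/\gamma=1+\alpha/2$, so that $\max(1,\alpha)<q<2$. Direct computation gives
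\[
0\le\partial_r\phi_r(v)\le\frac{\phi_r(v)}{\alpha r},\qquad \int_0^\infty\phi_r(v)^q\,dv=\frac{\alpha}{q-\alpha}\,r\,\lambda^{1-q/\alpha}.
\]
By Minkowski's inequality,
\[
\|\phi_t-\phi_s\|_{L^q(dv)}\le\int_s^t\frac{\|\phi_r\|_{L^q(dv)}}{\alpha r}\,dr=C\lambda^{\gamma-1/\alpha}(t^\gamma-s^\gamma).
\]
Since $q\le2$, Theorem \ref{classical}(i) gives
\[
\E\sup_{u\le1}|\zeta^t_u-\zeta^s_u|^q\le C\,\E\sum_{u\le1}|\Delta(\zeta^t-\zeta^s)_u|^q=C\vs^q\|\phi_t-\phi_s\|_{L^q(dv)}^q .
\]
As $\lambda^\gamma\le\lambda^{1/2}$, we obtain
\begin{equation}\label{small}
\E\sup_{u\le1}|\zeta^t_u-\zeta^s_u|\le C\vs\lambda^{1/2-1/\alpha}(t^\gamma-s^\gamma).
\end{equation}
Applied to the pair of times $(0,s)$, this also gives $\E\sup_u|\zeta^s_u|\le C\vs\lambda^{1/2-1/\alpha}$. Now \eqref{couple} and \eqref{couple2} prove the claim.

(c) Take the processes of (b) with $\lambda=1$. Independently of them and of each other, take compound Poisson processes $\chi$ and $\chi'$ on $[0,1]$ with rates $s$ and $t-s$ and with the jump law of $J^{[1]}$. Then $\zeta^s+\chi$ and $\zeta^t+\chi+\chi'$ have the laws of $(Z_{su})_{u\le1}$ and $(Z_{tu})_{u\le1}$, and we use this pair as the coupling. The process $\chi'$ jumps with probability at most $t-s$, and on that event we bound the left side of \eqref{couple} by $2M$. Otherwise the two noises differ by $\zeta^t-\zeta^s$. By \eqref{couple} and \eqref{small},
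\[
|P_tb(x)-P_sb(x)|\le2M(t-s)+Ke^{KT}\big(M(t-s)+C\vs(t^\gamma-s^\gamma)\big).\qedhere
\]
\end{proof}

The inequality $\gamma>1/2$ is what makes the dyadic sum in the next proof converge.

\begin{proposition}\label{core}
Assume \eqref{lip}, and let $z$ be a L\'evy process. Suppose that \eqref{reg} holds with a continuous $V\ge0$ and $1/2<\gamma\le1$. If $1<p<\infty$ and $b(y)^*\in L^p$, then
\[
\|(y-y^h)^*\|_p\le C\,h\,\big(\|V(y)^*\|_p+\|S(b(y))\|_p\big),
\]
where $C$ depends only on $\gamma$, $p$, $K$ and $T$.
\end{proposition}

\begin{proof}
We may assume $V(y)^*\in L^p$. Let $q_k=Q(t_{k+1})-Q(t_k)$ and $\Gamma=hT^\gamma V(y)^*$. Then $|q_k|\le h\,\omega_k(b(y))$, and
\begin{equation}\label{Qgrid}
Q^*\le\max_{j\le N}\Big|\sum_{k<j}q_k\Big|+h\,S(b(y)).
\end{equation}
For $i\le k$, the Markov property gives
\[
\E[q_k\mid\F_{t_i}]=\int_{t_{k-i}}^{t_{k-i+1}}\big(P_rb-P_{t_{k-i}}b\big)(y(t_i))\,dr .
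\]
By \eqref{reg}, its norm is at most $hV(y(t_i))(t_{k-i+1}^\gamma-t_{k-i}^\gamma)$. These bounds telescope, so
\begin{equation}\label{block}
\Big|\E\Big[\sum_{k=i}^{j-1}q_k\Bigm|\F_{t_i}\Big]\Big|\le\Gamma\Big(\frac{j-i}{N}\Big)^\gamma,\qquad0\le i<j\le N .
\end{equation}
Choose $n$ with $N\le2^n<2N$ and set $q_k=0$ for $k\ge N$. Then \eqref{block} holds for $0\le i<j\le2^n$. For $0\le l\le n$ and $0\le i<2^{n-l}$ define
\[
A_{l,i}=\E\Big[\sum_{k=i2^l}^{(i+1)2^l-1}q_k\Bigm|\F_{t_{i2^l}}\Big],\qquad H_l=\max_{j\le2^{n-l}}\Big|\sum_{i<j}A_{l,i}\Big| .
\]
By \eqref{block}, $|A_{l,i}|\le2\Gamma\,2^{-(n-l)\gamma}$. In particular $H_n\le2\Gamma$.

For $l<n$ and $0\le i<2^{n-l-1}$ put $D_{l,i}=A_{l,2i}+A_{l,2i+1}-A_{l+1,i}$. This vector is measurable for $\F_{t_{(i+1)2^{l+1}}}$. By the tower property it has conditional mean zero given $\F_{t_{i2^{l+1}}}$. So $(D_{l,i})_i$ is a martingale difference sequence, and $|D_{l,i}|\le8\Gamma\,2^{-(n-l)\gamma}$. Grouping the terms of level $l$ in pairs leaves at most one term over, whence
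\[
H_l\le H_{l+1}+\max_j\Big|\sum_{i<j}D_{l,i}\Big|+\max_i|A_{l,i}| .
\]
Theorem \ref{classical}(i) now gives
\[
\|H_l\|_p\le\|H_{l+1}\|_p+C\,2^{-(n-l)(\gamma-1/2)}\|\Gamma\|_p .
\]
Summing over $l$ and using $\gamma>1/2$, we get $\|H_0\|_p\le C\|\Gamma\|_p$.

Finally, $(q_k-A_{0,k})_{k<N}$ is a martingale difference sequence with
\[
\Big(\sum_{k<N}|q_k-A_{0,k}|^2\Big)^{1/2}\le h\,S(b(y))+\Gamma N^{1/2-\gamma}\le h\,S(b(y))+\Gamma .
\]
Another use of Theorem \ref{classical}(i) yields $\|\max_j|\sum_{k<j}q_k|\|_p\le C(\|\Gamma\|_p+h\|S(b(y))\|_p)$. We conclude by \eqref{Qgrid} and \eqref{G3}.
\end{proof}

\begin{proposition}\label{euler}
Let $0<\alpha<2$, let $b$ be $K$-Lipschitz, and let the noise in \eqref{yy} be any symmetric $\alpha$-stable motion $Z$. Then
\begin{equation}\label{weak}
\|(y-y^h)^*\|_{\alpha,\infty}\le C\big(|b(x_0)|+\vs(Z)\big)h .
\end{equation}
If moreover $|b|\le M$, then $\|(y-y^h)^*\|_p\le C(M+\vs(Z))h$ for every $0<p<\infty$.
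\end{proposition}

\begin{proof}
We use \eqref{lip} with the Euclidean norm. Let $B=|b(x_0)|+\vs(Z)$. If $B=0$, then $y=y^h\equiv x_0$, so assume $B>0$. Fix $r\ge1$ and put $\lambda=r^{-\alpha}$, so that $\lambda^{1/2-1/\alpha}=r^{1-\alpha/2}\ge1$. Let $y_\lambda$ and $y_\lambda^h$ solve \eqref{yy} with noise $Z^{[\lambda]}$. By \eqref{G2} and $h\sqrt N\le T$,
\[
S(b(y_\lambda))\le KT\,b(y_\lambda)^*+KS(Z^{[\lambda]}).
\]
Together with \eqref{G1} and Lemma \ref{noise}(c), this gives $\|b(y_\lambda)^*\|_2+\|S(b(y_\lambda))\|_2\le CBr^{1-\alpha/2}$. By Lemma \ref{time}(b) and Proposition \ref{core},
\[
\|(y_\lambda-y^h_\lambda)^*\|_2\le CBh\,r^{1-\alpha/2}.
\]
If $J^{[\lambda]}$ has no jump in $[0,T]$, then $(y,y^h)=(y_\lambda,y^h_\lambda)$ on $[0,T]$. Chebyshev's inequality therefore gives
\[
\P\big((y-y^h)^*>rBh\big)\le T\lambda+Cr^{-\alpha}\le Cr^{-\alpha}.
\]
For $r<1$ such a bound is trivial. This proves \eqref{weak}.

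Now let $|b|\le M$. It suffices to treat $p\ge2$. Let $n_k$ be the number of jumps of $J^{[1]}$ in $(t_k,t_{k+1}]$. Using \eqref{G2} when $n_k=0$ and the bound $2M$ otherwise, we find $\omega_k(b(y))\le KMh+K\omega_k(Z^{[1]})+2Mn_k$. Hence
\[
S(b(y))\le KMT+KS(Z^{[1]})+2M\sum_kn_k .
\]
The last sum is a Poisson variable with mean at most $T$. By Lemma \ref{noise}(c), $\|S(b(y))\|_p\le C(M+\vs(Z))$. Apply Lemma \ref{time}(c) and Proposition \ref{core}.
\end{proof}

We return to LDE-Net. Our only hypothesis is the uniform Lipschitz condition that is also assumed in \cite{Yang}.

\begin{assumption}\label{A1}
The drift $f$ and the networks $f_m$ are Lipschitz on $\R^d$ with a common constant $K>0$.
\end{assumption}

We can now prove the main theorem. It does not use the form \eqref{net}, so it applies to drift networks of any depth.

\begin{theorem}\label{main}
Let $0<\alpha<2$, let $L$ be any symmetric $\alpha$-stable L\'evy motion in $\R^d$, and let Assumption \ref{A1} hold. Let $\|\cdot\|$ stand for $\|\cdot\|_{\alpha,\infty}$, or for $\|\cdot\|_p$ with $0<p<\alpha$. Then, for all $d$, $m$ and $N$,
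\begin{equation}\label{mainbound}
\Big\|\sup_{t\le T}|X^{(m)}(t)-Y(t)|\Big\|\le C\Big[\big(|f_m(x_0)|+\vs(g_mL)\big)\Delta t+\|R_m\|+\vs\big((g_m-g)L\big)\Big].
\end{equation}
If $|f_m|\le M$ and $g_m=g$, then for every $0<p<\infty$,
\begin{equation}\label{mainbounded}
\Big\|\sup_{t\le T}|X^{(m)}(t)-Y(t)|\Big\|_p\le C\Big[\big(M+\vs(gL)\big)\Delta t+\|R_m\|_p\Big].
\end{equation}
The constants depend only on $\alpha$, $K$, $T$ and $p$. If $f_m\to f$ in $L^2_{\rm loc}$ and $g_m\to g$, then for $\|\cdot\|=\|\cdot\|_p$ with $0<p<\alpha$ the right side of \eqref{mainbound} tends to zero as $m,N\to\infty$.
\end{theorem}

\begin{proof}
Let $x^{(m)}$ solve the first equation of \eqref{yy} with $b=f_m$ and $z=g_mL$. Its Euler--Maruyama scheme is $X^{(m)}$. Moreover,
\[
x^{(m)}(t)-Y(t)=\int_0^t\big[f_m(x^{(m)})-f_m(Y)\big]\,ds+\int_0^t(f_m-f)(Y)\,ds+(g_m-g)L_t .
\]
By Gronwall's inequality,
\begin{equation}\label{split}
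(X^{(m)}-Y)^*\le(X^{(m)}-x^{(m)})^*+e^{KT}\big(R_m+((g_m-g)L)^*\big).
\end{equation}
Proposition \ref{euler} and Lemma \ref{noise}(b) give \eqref{mainbound} and \eqref{mainbounded}.

For the last statement, note that if $|f_m-f|\ge\delta$ at a point, then $|f_m-f|\ge\delta/2$ on the ball of radius $\delta/(4K)$ around it. So $f_m\to f$ pointwise. Also
\[
|(f_m-f)(Y(t))|\le\sup_j|f_j(x_0)-f(x_0)|+2K\big(Tf(Y)^*+(gL)^*\big),
\]
and the right side is in $L^p$ by \eqref{G1} and Lemma \ref{noise}(b). Dominated convergence gives $\|R_m\|_p\to0$. By \eqref{image}, $\vs(g_mL)$ stays bounded and $\vs((g_m-g)L)\to0$.
\end{proof}

The uniform distance dominates the Skorokhod distance, so Theorem \ref{main} contains \cite[Theorem 3.3]{Yang}. With $f_m=f$ and $g_m=g$ it gives \eqref{intro}.

For the standard motions, $\vs(L)$ is of order $d^{1/2}$ or $d^{1/\alpha}$. Example 1 below shows that this factor is really present for general Lipschitz drifts. For Barron drifts it can be replaced by $\vs_*(L)=1$.

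\begin{theorem}\label{barron}
Let $1\le p<\alpha<2$, $f\in\B_d(K)$ and $g_m=g$. Put $\Lambda=1+|x_0|_\infty+\vs_*(gL)$. Let $\kappa=1/2$ if $L$ is the standard isotropic motion, and $\kappa=1-1/\alpha$ for any other symmetric $\alpha$-stable motion.
\begin{enumerate}
\item[(a)] Every network $f_m\in\B_d(K)$ satisfies $\|(X^{(m)}-Y)^*\|_p\le C(\Lambda\,\Delta t+\|R_m\|_p)$.
\item[(b)] For every $m$ there is a network $f_m\in\B_d(K)$ of the form \eqref{net} such that, for all $N$,
\[
\Big\|\sup_{t\le T}|X^{(m)}(t)-Y(t)|\Big\|_p\le C\Lambda\big(\Delta t+m^{-\kappa}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $Z=gL$ and $\vs_*=\vs_*(Z)$. Since $w\mapsto\vs(w\cdot Z)$ is a seminorm, $\vs(w\cdot Z)\le\vs_*$ whenever $|w|_1\le1$.

(a) Let $b\in\B_d(K)$ have representing measure $\rho$, and let $y,y^h$ solve \eqref{yy} with noise $Z$. By \eqref{split} it suffices to prove $\|(y-y^h)^*\|_p\le C\Lambda h$, and for this we may assume $p>1$. Condition \eqref{lip} holds for
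\[
|x|_\circ=\int|w\cdot x|\,d\rho,
\]
and $|b(x_0)|\le K\Lambda$. Minkowski's inequality and Lemma \ref{noise}(b) give
\[
\Big\|\sup_{t\le T}|Z_t|_\circ\Big\|_p\le\int\|(w\cdot Z)^*\|_p\,d\rho\le C\vs_* ,
\]
and the same holds with $1$ in place of $T$. By \eqref{G1},
\begin{equation}\label{driftsize}
\|b(y)^*\|_p\le C\Lambda .
\end{equation}
So the function $V$ of Lemma \ref{time}(a) satisfies $\|V(y)^*\|_p\le C\Lambda$. By \eqref{G2} and Minkowski's inequality in $\ell^2$,
\[
S(b(y))\le KT\,b(y)^*+K\int S(w\cdot Z)\,d\rho .
\]
Lemma \ref{noise}(b) then gives $\|S(b(y))\|_p\le C\Lambda$, and Proposition \ref{core} applies.

(b) We use Maurey's sampling argument, as in \cite{Barron,EMW}. Draw $(a_j,w_j,\beta_j)$, $j\le m$, independently from the measure that represents $f$, and independently of $L$. Write $\E'$ for the expectation over this sample. The network \eqref{net} belongs to $\B_d(K)$, and $\E'f_m(x)=f(x)$. Let $W$ be the matrix with rows $w_j$, let $\boldsymbol\beta=(\beta_j)_j$, and let $\epsilon_j$ be independent random signs. By symmetrization, and by Jensen's inequality in the signs (recall $p<2$), for each fixed $x$,
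\begin{equation}\label{maurey}
\E'|f_m(x)-f(x)|^p\le\Big(\frac2m\Big)^p\E'\E_\epsilon\Big|\sum_j\epsilon_ja_j\sigma(w_j\cdot x+\beta_j)\Big|^p\le\Big(\frac{2K}m\Big)^p\E'|Wx+\boldsymbol\beta|^p .
\end{equation}
From \eqref{SDE},
\[
|WY(t)+\boldsymbol\beta|\le\sqrt m\,\big(1+|x_0|_\infty+Tf(Y)^*\big)+|WZ_t| .
\]
For a fixed sample, \eqref{driftsize} with $b=f$ and Lemma \ref{noise}(b) therefore give
\[
\|WY(t)+\boldsymbol\beta\|_p\le C\big(\Lambda\sqrt m+\vs(WZ)\big),\qquad t\le T .
\]
Since $|W\theta|^\alpha\le\sum_j|w_j\cdot\theta|^\alpha$, formula \eqref{image} yields $\vs(WZ)^\alpha\le\sum_j\vs(w_j\cdot Z)^\alpha\le m\vs_*^\alpha$. If $L$ is isotropic, \eqref{standard} yields the better bound
\[
\vs(WZ)^2\le C\|Wg\|_F^2=C\sum_j|g^{\mathsf T}w_j|^2\le C\sum_j\vs(w_j\cdot Z)^2\le Cm\vs_*^2 .
\]
In both cases $\|WY(t)+\boldsymbol\beta\|_p\le C\Lambda m^{1-\kappa}$. By H\"older's inequality, Fubini's theorem and \eqref{maurey},
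\[
\E'\E R_m^p\le T^{p-1}\int_0^T\E\,\E'|(f_m-f)(Y(t))|^p\,dt\le(C\Lambda m^{-\kappa})^p .
\]
Hence some sample satisfies $\|R_m\|_p\le C\Lambda m^{-\kappa}$. Its choice does not involve $N$, and (a) completes the proof.
\end{proof}

\section{Examples}

We now test the bounds of Section 3 on examples whose error can be estimated from below. The first two concern the step size, the third concerns the width, and the fourth concerns the role of self-similarity.

A \emph{grid estimator} is a measurable function of $L_{t_1},\dots,L_{t_N}$ and of a random element independent of $L$. The states $X^{(m)}_k$ of LDE-Net are grid estimators for every choice of the networks, including networks trained on independent data. Lower bounds for such estimators go back to Clark and Cameron \cite{CC}. The use of two noises with the same grid values follows M\"uller-Gronbach and Yaroslavtseva \cite{MY}.

\subsection{Example 1: Linear drift}

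\begin{proposition}\label{linear}
Let $0<\alpha<2$ and $f(x)=-\ell x$ with $\ell>0$. Put $c_\ell=\frac12\ell e^{-\ell T}(T/(1+\alpha))^{1/\alpha}$. For every $N$, every grid estimator $\widehat Y$ and every $r>0$,
\[
\P\big(|\widehat Y-Y(T)|>r\big)\ge\frac14\Big(1-\exp\Big[-\Big(\frac{c_\ell\,\vs(gL)\,\Delta t}{r}\Big)^\alpha\Big]\Big).
\]
\end{proposition}

\begin{proof}
For $t\in[t_k,t_{k+1})$ put $t'=t_k+t_{k+1}-t$ and $\widetilde L_t=L_{t_k}+L_{t_{k+1}}-L_{t'-}$, and let $\widetilde L_T=L_T$. This reverses the order of the increments within each cell. The process $\widetilde L$ has the law of $L$ and, almost surely, the same grid values. Let $\widetilde Y$ solve \eqref{SDE} with $\widetilde L$. Then $(\widehat Y,\widetilde Y(T))$ has the law of $(\widehat Y,Y(T))$, so
\[
\P(|Y(T)-\widetilde Y(T)|>2r)\le2\,\P(|\widehat Y-Y(T)|>r).
\]
By variation of constants, $Y(T)-\widetilde Y(T)=\int_0^T\psi(t)\,g\,dL_t$ with $\psi(t)=e^{-\ell(T-t)}-e^{-\ell(T-t')}$. We have $|\psi(t)|\ge\ell e^{-\ell T}|t-t'|$ and $\int_0^T|t-t'|^\alpha dt=Th^\alpha/(1+\alpha)$. By \eqref{integral}, the integral has size at least $2c_\ell\,\vs(gL)h$. Apply Lemma \ref{noise}(a).
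\end{proof}

So the order $\Delta t$, the factor $\vs(Z)$ and the tail $r^{-\alpha}$ in \eqref{intro} are all attained, in every dimension and for every spectral measure. If $gL\neq0$, the error has infinite $\alpha$-th moment. The weak norm in \eqref{mainbound} therefore cannot be replaced by the $L^\alpha$ norm.

\subsection{Example 2: Arbitrary non-constant drift}

The order one is not only a worst case. The hypothesis below holds, for instance, for every non-constant $f$ when $L$ is isotropic and $g$ is invertible.

\begin{proposition}
Let $0<\alpha<2$, let $\nu$ be the L\'evy measure of $L$, and let $f$ be $K$-Lipschitz with $\nu\{z:f(x_0+gz)\ne f(x_0)\}>0$. There is $c_0>0$, depending on the equation, such that for all large $N$ and all grid estimators $\widehat Y_1,\dots,\widehat Y_N$,
\[
\P\Big(\max_{1\le k\le N}|\widehat Y_k-Y(t_k)|\ge c_0\,\Delta t\Big)\ge c_0 .
\]
\end{proposition}

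\begin{proof}
Let $u(z)=f(x_0+gz)-f(x_0)$. Choose $\delta>0$ so that $A=\{|u|\ge\delta\}$ has $\nu(A)>0$. The set $A$ is bounded away from zero, so $\nu(A)<\infty$. Write $L=L'+J$, where $J$ is the sum of the jumps that lie in $A$. The processes $L'$ and $J$ are independent. Let $Y'$ solve \eqref{SDE} with $L'$. By right continuity there is $s\in(0,T)$ such that
\[
G=\Big\{K\sup_{t\le s}|Y'(t)-x_0|\le\delta/32\Big\}
\]
has probability at least $1/2$. Assume $h\le s/2$ and $Kh\le1/32$. Let $H$ be the event that $J$ has exactly one jump in $[0,T]$ and that its time $\tau$ is at most $\underline s$. Then $H$ is independent of $G$, and $\P(H)\ge\frac12s\,\nu(A)e^{-T\nu(A)}$.

On $G\cap H$, let $z$ be the jump, let $u=u(z)$, and define $k$ by $\tau\in(t_k,t_{k+1}]$. For $t\in[\tau,t_{k+1}]$, the difference $D(t)=Y(t)-Y'(t)-gz$ satisfies
\[
D(t)=\int_\tau^t\big[f(Y'(r)+gz+D(r))-f(Y'(r))\big]\,dr .
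\]
The integrand is within $|u|/16+K|D(r)|$ of $u$. This gives first $|D|\le2h|u|$ on $[\tau,t_{k+1}]$, and then
\[
|D(t_{k+1})-(t_{k+1}-\tau)u|\le h|u|/8 .
\]
Now condition on $H$, $L'$, $z$, $k$ and the auxiliary randomness of the estimators. This fixes $\widehat Y_{k+1}$ and $Y'$, while $\tau$ is uniform on $(t_k,t_{k+1}]$. On $G$, the inequality $|\widehat Y_{k+1}-Y(t_{k+1})|<h|u|/8$ forces $(t_{k+1}-\tau)u$ into a fixed ball of radius $h|u|/4$. This has conditional probability at most $1/2$. So the maximal error is at least $\delta h/8$ with probability at least $\P(G)\P(H)/2$.
\end{proof}

\subsection{Example 3: Effect of the noise geometry on the width}

Let $1<\alpha<2$, $x_0=0$ and $g=I$. Take $L$ standard isotropic in every dimension, or standard cylindrical in every dimension. The best error that LDE-Net can guarantee uniformly in the dimension is
\[
\mathcal E(m,N)=\sup_{d\ge1}\ \sup_{f\in\B_d(K)}\ \inf_{f_m,g_m}\ \E\sup_{t\le T}|X^{(m)}(t)-Y(t)| .
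\]
The infimum runs over all matrices $g_m$ and all networks \eqref{net}, with no restriction on the weights.

\begin{proposition}
For all $m$ and $N$,
\[
c\,(\Delta t+m^{-\kappa})\le\mathcal E(m,N)\le C\,(\Delta t+m^{-\kappa}),
\]
where $\kappa=1/2$ for isotropic noise and $\kappa=1-1/\alpha$ for cylindrical noise.
\end{proposition}

\begin{proof}
The upper bound is Theorem \ref{barron}(b) with $\Lambda=2$. For the lower bound put $\ell=K/(2d)$ and
\[
f(x)=-\ell x=\frac1{2d}\sum_{i=1}^d\big(-Ke_i\,\sigma(x_i)+Ke_i\,\sigma(-x_i)\big)\in\B_d(K).
\]
With $d=1$, Proposition \ref{linear} gives $\mathcal E(m,N)\ge c\,\Delta t$.

Now take $d=2m$ and any $f_m$, $g_m$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $\operatorname{span}(a_1,\dots,a_m)$. Its rank is at least $m$, and $\Pi f_m=0$. Hence
\[
\Pi\big(Y(T)-X^{(m)}(T)\big)=\int_0^TA(t)\,dL_t,\qquad A(t)=\Pi\big(e^{-\ell(T-t)}I-g_m\big).
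\]
For $t\le T/2$, the difference $A(t+T/2)-A(t)$ is $\Pi$ times a number that is at least $\frac12\ell Te^{-KT}$. By the seminorm property,
\[
\vs(A(t)L)+\vs(A(t+T/2)L)\ge\tfrac12\ell Te^{-KT}\vs(\Pi L).
\]
So \eqref{integral} and Lemma \ref{noise}(a) give $\E|Y(T)-X^{(m)}(T)|\ge c\,\vs(\Pi L)/m$. By \eqref{standard}, $\vs(\Pi L)\ge c\sqrt m$ in the isotropic case. In the cylindrical case,
\[
\vs(\Pi L)^\alpha=\sum_i|\Pi e_i|^\alpha\ge\sum_i|\Pi e_i|^2\ge m .
\]
In both cases $\mathcal E(m,N)\ge c\,m^{-\kappa}$.
\end{proof}

To guarantee an error $\varepsilon$ in all dimensions, order $\varepsilon^{-1}$ residual steps and order $\varepsilon^{-1/\kappa}$ neurons are thus necessary and sufficient. For the value $\alpha=1.5$ used in most experiments of \cite{Yang}, the width is of order $\varepsilon^{-2}$ with isotropic noise and $\varepsilon^{-3}$ with independent coordinates.

\subsection{Example 4: L\'evy noise without self-similarity}

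The order $1/\alpha$ uses only moment bounds for the noise. The next result shows that such bounds cannot give Proposition \ref{euler}. Note that $2/\alpha-1/2<1$ when $\alpha>4/3$.

\begin{proposition}
Let $4/3<\alpha<2$, $T=1$ and $x_0=0$. For every $N$ there are a dimension $d$, a $1$-Lipschitz drift $b$ with $b(0)=0$, and a symmetric L\'evy process $z$ in $\R^d$ whose L\'evy measure gives mass at most $r^{-\alpha}$ to $\{|x|>r\}$ for all $r>0$, such that
\[
\P\big(|y(1)-y^h(1)|\ge c\,h^{2/\alpha-1/2}\big)\ge\tfrac12 .
\]
\end{proposition}

\begin{proof}
Put $n=256N$ and $\delta=(nN)^{-1/\alpha}$. Let $z$ be a compound Poisson process of rate $nN=\delta^{-\alpha}$ with jumps uniform on $\{\pm\delta e_i:i<d\}$. Its L\'evy measure satisfies the stated bound. Let $\pi(t)$ count its jumps. By Doob's inequality,
\[
\P\Big(\sup_{t\le1}|\pi(t)-nNt|>n/8\Big)\le64N/n=1/4 .
\]
If $d$ is large enough, then with probability at least $3/4$ all jumps in $[0,1]$ occur in different coordinates. We work on the event, of probability at least $1/2$, that the coordinates are different and the above supremum is at most $n/8$.

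Let $\Sigma$ be the set of points of $\{0,\pm\delta\}^{d-1}$ whose number of non-zero entries is within $n/8$ of $n\mathbb Z$. Define
\[
b(x)=\operatorname{dist}\big((x_1,\dots,x_{d-1}),\Sigma\big)\,e_d .
\]
This map is $1$-Lipschitz and vanishes at $0$. The first $d-1$ coordinates of $y(t)$ and $y^h(t)$ are those of $z(t)$, and exactly $\pi(t)$ of them are non-zero. Since $nNt_k=nk$, the drift vanishes at all grid times, so $e_d\cdot y^h(1)=0$. For $t$ in the middle quarter of a cell, $nNt$ is at distance at least $3n/8$ from $n\mathbb Z$, and so $\pi(t)$ is at distance at least $n/4$. The first $d-1$ coordinates of $z(t)$ then differ from those of each point of $\Sigma$ in at least $n/8$ places. Therefore
\[
e_d\cdot y(1)\ge\tfrac14\,\delta\sqrt{n/8}=\sqrt2\;256^{-1/\alpha}\,h^{2/\alpha-1/2}.\qedhere
\]
\end{proof}

\section{Conclusions and discussion}

We have determined the convergence rate of LDE-Net. First, a Lipschitz drift is enough for strong order one under any symmetric stable noise, and the dimension enters only through the size of the noise and of the initial drift. The main interest of this result is for $\alpha\ge1$, where the noise has infinite variation. Second, for Barron drifts the total error is bounded independently of the dimension, with width exponent $1/2$ for isotropic noise and $1-1/\alpha$ in general. Finally, none of these orders can be improved, and the order in $\Delta t$ cannot be improved by any other scheme that uses the same noise increments.

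Several questions lie outside these results. Theorem \ref{barron}(b) shows that a good network exists, and Theorems \ref{main} and \ref{barron}(a) bound the error of a trained network in terms of $R_m$. They do not show that a particular training algorithm makes $R_m$ small. The lower bound on the width uses a dimension that grows with $m$, so faster rates may hold in a fixed dimension. Our constants blow up as $\alpha\to2$, and we make no claim for Brownian noise. It would also be of interest to know which dimension-free rates hold for the H\"older drifts of \cite{BDG}, where the coupling estimate \eqref{couple} is no longer available.

\end{document}
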